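\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title[A short convergence proof for the A-S-HLWB algorithm]{A short proof of
convergence of the alternating simultaneous Halpern--Lions--Wittmann--Bauschke
algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given two disjoint and nonempty finite intersections of compact convex subsets
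of a Euclidean space, the alternating simultaneous
Halpern--Lions--Wittmann--Bauschke algorithm seeks a best approximation pair by
projecting onto the individual subsets only. A theorem of Censor, Mansour and
Reem [\emph{J. Approx. Theory} 301 (2024), 106045] says that the algorithm
converges to this pair whenever the pair is unique. We give a short proof from
first principles. One elementary lemma about an upper limit is applied twice,
to the steps inside a sweep and to the sequence of sweeps. The proof needs
neither uniform convergence nor invariant sets of accumulation points, and it
quotes no convergence or fixed point theorem. It also shows that the
boundedness of the sets and one of the conditions on the steering parameters
can be omitted.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background:}
We are concerned with computing two points, one in each of two disjoint closed
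convex sets $A$ and $B$, which realize the distance between the sets. Cheney
and Goldstein \cite{CG} obtained such a pair by projecting onto $A$ and onto
$B$ in turn. When $A=\bigcap_{i=1}^I A_i$ and $B=\bigcap_{j=1}^J B_j$, often
only the projections onto the sets $A_i$ and $B_j$ are available. One can then
replace each projection onto an intersection by a \emph{sweep}, that is, by
finitely many steps of the method of Halpern \cite{Halpern}, Lions
\cite{Lions}, Wittmann \cite{Wittmann} and Bauschke \cite{Bauschke} (HLWB), and
let the sweeps grow longer. This was done for polyhedra by Aharoni, Censor and
Jiang \cite{ACJ}. Censor, Mansour and Reem \cite{CMR} introduced a simultaneous
version, the A-S-HLWB algorithm. Their main result, \cite[Theorem 33]{CMR}, is
its convergence for compact convex subsets of a Euclidean space when the best
approximation pair is unique. Our purpose is to prove this result
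(Theorem \ref{thm:main} below) more simply.

The proof in \cite{CMR} has the same four stages as the shorter argument for
the case of a unique pair in \cite{ACJ}. First, the HLWB convergence theorem is
quoted, so that the sweeps converge pointwise to the projections $P_A$ and
$P_B$. Second, this convergence is shown to be uniform on compact sets, by a
version of Dini's theorem in \cite{CMR} and by a covering argument in
\cite[Lemma 8]{ACJ}. Third, the set $S$ of accumulation points of the even
iterates is shown to satisfy $P_BP_A(S)=S$. Fourth, with the help of the
results of \cite{CG}, a compact set with this property is shown to consist of
points of $B$ nearest to $A$.

We look instead at a single accumulation point, taken one step before the
distance to the target approaches its upper limit. The limit operator cannot
bring this point closer to the target, and it follows that the upper limit is
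zero (Lemma \ref{lem:key}). This observation and one chain of inequalities,
namely \eqref{eq:chain}, replace the last three stages. The same observation
gives a short proof of the first stage (Proposition \ref{prop:sweep}), so the
HLWB theorem need not be quoted either. The only facts taken for granted are
the compactness of closed bounded sets and the existence and variational
inequality of the projection onto a closed convex set. The proof also avoids
an identity used in \cite{CMR} which does not hold in general; see
Remark \ref{rem:anchor}.

The individual ingredients have precedents. Lemma \ref{lem:key} is an argument
of Lyapunov type. Its closest relative known to us is due to Censor, Zaknoon
and Zaslavski \cite[Theorem 5.5]{CZZ}: orbits with vanishing errors of a
nonexpansive operator with relatively compact range approach its fixed point
set, provided that all exact orbits are known to converge. Lemma \ref{lem:key}
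asks for a one-step inequality instead. The use of the equality case in the
nonexpansiveness of projections goes back to \cite[Theorem 3]{CG} and appears
in \cite{ACJ,CMR}. It is also central to the recent work of Censor and Reem on
a related algorithm for several sets, whose convergence theorem
\cite[Theorem 3.5]{CR} involves strict convexity and an exact projection onto
one of the sets. The estimate which ends the proof of
Proposition \ref{prop:sweep} is the usual one for Halpern's method (compare
\cite{Bauschke,Wittmann}), and the plan of first driving the distance to the
fixed point set to zero was used by Yamada and Ogura \cite{YO}. Our
contribution is the reduction of both levels of the algorithm to one short
lemma.

\subsection{Paper layout:}
Section \ref{sec:prelim} contains the notation and two lemmas.
Section \ref{sec:unique} deals with strictly convex sets. The sweeps are
studied in Section \ref{sec:sweep}, the algorithm is recalled in
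Section \ref{sec:alg}, and the theorem is stated and proved in
Section \ref{sec:conv}. Section \ref{sec:remarks}, on which the proof does not
depend, contains an extension and a counterexample.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cH$ is a finite-dimensional real Hilbert space, $B[x,r]$ is the
closed ball with center $x$ and radius $r$, and
$d(x,K):=\inf_{y\in K}\|x-y\|$. A \textbf{best approximation pair} relative to
$(A,B)$ is a pair $(a,b)\in A\times B$ for which $\|a-b\|$ equals
$\dist(A,B):=\inf\{\|u-v\|\mid u\in A,\ v\in B\}$. An operator
$F:\cH\to\cH$ is \textbf{nonexpansive} (NE) if $\|Fx-Fy\|\le\|x-y\|$ for all
$x,y$. Compositions and convex combinations of NE operators are clearly NE.

A \textbf{positive weight vector} has positive entries which sum to $1$. By a
\textbf{steering sequence} we mean a sequence $\{\tau_t\}_{t=0}^\infty$ in
$(0,1)$ with $\tau_t\to0$ and $\sum_t\tau_t=\infty$. In \cite{CMR} it is also
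required that $\sum_t|\tau_{t+1}-\tau_t|<\infty$, but we shall not need this.

For a nonempty closed convex set $C$, the point of $C$ nearest to $x$ is
denoted by $P_Cx$. It satisfies the variational inequality
\begin{equation}\label{eq:vi}
\langle x-P_Cx,\,c-P_Cx\rangle\le0\qquad\text{for all }c\in C.
\end{equation}
The following consequence is classical.

\begin{lem}\label{lem:proj}
The operator $P_C$ is NE, and $\|P_Cx-P_Cy\|=\|x-y\|$ only if
$x-P_Cx=y-P_Cy$.
\end{lem}

\begin{proof}
Put $u:=P_Cx-P_Cy$ and $v:=(x-P_Cx)-(y-P_Cy)$. Adding \eqref{eq:vi} for $x$,
with $c=P_Cy$, to \eqref{eq:vi} for $y$, with $c=P_Cx$, gives
$\langle u,v\rangle\ge0$. Hence $\|x-y\|^2=\|u+v\|^2\ge\|u\|^2+\|v\|^2$.
\end{proof}

If NE operators $F_n$ converge pointwise to $F$, then
\begin{equation}\label{eq:diag}
u^n\to u\quad\Longrightarrow\quad F_nu^n\to Fu,
\end{equation}
because $\|F_nu^n-Fu\|\le\|u^n-u\|+\|F_nu-Fu\|$. The same holds along
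subsequences. The next lemma is our main tool.

\begin{lem}\label{lem:key}
Let $F_n:\cH\to\cH$ be NE operators which converge pointwise to $F$, and let
$K\subseteq\cH$ be a nonempty closed set such that
\begin{equation}\label{eq:attract}
F(K)\subseteq K\qquad\text{and}\qquad d(Fz,K)<d(z,K)\quad\text{for all }z\notin K.
\end{equation}
If $\{z^n\}_{n=0}^\infty$ is bounded and $z^{n+1}=F_nz^n$ for all $n$, then
$d(z^n,K)\to0$.
\end{lem}

\begin{proof}
Let $r:=\limsup_n d(z^n,K)$. By boundedness there are indices $n_k\to\infty$
such that $d(z^{n_k+1},K)\to r$ and $z^{n_k}$ converges, say to $z$. By
\eqref{eq:diag}, $z^{n_k+1}\to Fz$. Thus $d(Fz,K)=r\ge d(z,K)$. Now
\eqref{eq:attract} forces $z\in K$, so $Fz\in K$ and $r=0$.
\end{proof}

\section{A sufficient condition for a unique best approximation pair}
\label{sec:unique}

A set is \textbf{strictly convex} if its interior contains the open segment
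between any two distinct points of the set. The following fact is needed only
for the last sentence of Theorem \ref{thm:main}. Its proof is the midpoint
argument of \cite[Proposition 16]{CMR}, included for completeness.

\begin{prop}\label{prop:unique}
Let $A$ and $B$ be nonempty and disjoint, and let each be a finite intersection
of compact strictly convex sets. Then $(A,B)$ has exactly one best
approximation pair.
\end{prop}

\begin{proof}
By compactness a best approximation pair $(a,b)$ exists, and so
$\dist(A,B)>0$. If $(a',b')$ is also one, then, by the triangle inequality, so
is the pair of midpoints $u:=(a+a')/2$, $v:=(b+b')/2$. If $a\ne a'$, then $u$
is interior to each of the sets defining $A$, and hence to $A$. Moving $u$
slightly towards $v$ then gives a shorter pair in $A\times B$, which is
impossible. Thus $a=a'$ and, by symmetry, $b=b'$.
\end{proof}

\section{The simultaneous HLWB operators}\label{sec:sweep}

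\begin{defn}\label{def:sweep}
Let $C_1,\dots,C_L\subseteq\cH$ be closed convex sets with
$C:=\bigcap_{\ell}C_\ell\ne\emptyset$, let $(w_\ell)_{\ell=1}^L$ be a positive
weight vector, and let $\{\tau_t\}_{t=0}^\infty$ be a steering sequence. Put
$T:=\sum_{\ell}w_\ell P_{C_\ell}$. For $x\in\cH$, called the \textbf{anchor},
let
\begin{equation}\label{eq:halpern}
y^0:=x,\qquad y^{t+1}:=\tau_tx+(1-\tau_t)Ty^t\quad(t\ge0).
\end{equation}
The \textbf{sweep} $Q_n:\cH\to\cH$, $n\ge0$, is defined by $Q_nx:=y^{n+1}$.
\end{defn}

In the notation of \cite{CMR}, $Q_nx$ is
$\widehat Q_{\mathcal G,\tau,n,w}(x):=Q_{\mathcal G,\tau,n,w}[x](x)$, where
$\mathcal G=\{C_\ell\}_{\ell=1}^L$. The next proposition is known, even without
the condition on $\sum_t|\tau_{t+1}-\tau_t|$ (see \cite{Suzuki}). We derive it
from Lemma \ref{lem:key}.

\begin{prop}\label{prop:sweep}
The sweeps $Q_n$ are NE and converge pointwise to $P_C$.
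\end{prop}

\begin{proof}
The operator $T$ is NE and fixes every point of $C$. Since
$Q_n=\tau_n\Id+(1-\tau_n)TQ_{n-1}$, where $Q_{-1}:=\Id$, each $Q_n$ is NE by
induction, and it also fixes every point of $C$. Fix $x$, put $p:=P_Cx$, and
let $y^t=Q_{t-1}x$ be as in \eqref{eq:halpern}. Then $\|y^t-p\|\le\|x-p\|$, so
$\{y^t\}$ is bounded.

If $z\notin C$ and $c:=P_Cz$, then
\[
d(Tz,C)\le\|Tz-c\|\le\sum_{\ell=1}^L w_\ell\|P_{C_\ell}z-P_{C_\ell}c\|
<\|z-c\|=d(z,C).
\]
The strict inequality follows from Lemma \ref{lem:proj}, because
$z-P_{C_\ell}z\ne0=c-P_{C_\ell}c$ for some $\ell$. The NE operators
$z\mapsto\tau_tx+(1-\tau_t)Tz$ converge pointwise to $T$. Hence
Lemma \ref{lem:key}, with $K=C$, gives $d(y^t,C)\to0$.

By \eqref{eq:vi},
$\langle x-p,y^t-p\rangle\le\langle x-p,y^t-P_Cy^t\rangle\le\|x-p\|\,d(y^t,C)$.
Therefore, given $\varepsilon>0$, there is $N$ such that
$2\langle x-p,y^{t+1}-p\rangle\le\varepsilon$ for all $t\ge N$. Apply the
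inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to
$u=(1-\tau_t)(Ty^t-p)$ and $v=\tau_t(x-p)$, whose sum is $y^{t+1}-p$. It gives
\[
\|y^{t+1}-p\|^2\le(1-\tau_t)\|y^t-p\|^2+\tau_t\varepsilon\qquad(t\ge N),
\]
and so, by induction,
$\|y^{t+1}-p\|^2\le\varepsilon+\|y^N-p\|^2\prod_{s=N}^{t}(1-\tau_s)$. The
product tends to $0$ because $\sum_s\tau_s=\infty$. As $\varepsilon$ is
arbitrary, $y^t\to p$.
\end{proof}

\section{The alternating simultaneous HLWB algorithm}\label{sec:alg}

\begin{alg}[A-S-HLWB, {\cite[Algorithm 1]{CMR}}]\label{alg:main}
\leavevmode

\noindent\textbf{Input:} Families $\cA=\{A_i\}_{i=1}^I$ and
$\cB=\{B_j\}_{j=1}^J$ of closed convex subsets of $\cH$ with nonempty
intersections $A:=\bigcap_iA_i$ and $B:=\bigcap_jB_j$. Each family comes with
its own positive weight vector and its own steering sequence. Let $Q_n^{\cA}$
and $Q_n^{\cB}$ be the resulting sweeps.

\noindent\textbf{Initialization:} A point $x^0\in\cH$.

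\noindent\textbf{Iterative step:} For $n=0,1,2,\dots$, set
\[
x^{2n+1}:=Q_n^{\cA}x^{2n},\qquad x^{2n+2}:=Q_n^{\cB}x^{2n+1}.
\]
\end{alg}

\begin{rem}\label{rem:anchor}
The anchor stays fixed during a sweep, as in the defining equalities of
\cite[(5.13)--(5.15)]{CMR}. Formula (5.13) there goes on to identify $Q_n$ with
\begin{equation}\label{eq:reset}
R_n:=\bigl(\tau_n\Id+(1-\tau_n)T\bigr)\cdots\bigl(\tau_0\Id+(1-\tau_0)T\bigr),
\end{equation}
in which the anchor is reset at every step. This identification is used in the
Dini argument of \cite[Lemma 27]{CMR} and in the illustration which follows
\cite[Algorithm 1]{CMR}. The two operators are different in general: if $L=1$
and $C_1=\{0\}$, then $Q_nx=\tau_nx$, whereas $R_nx=\tau_0\cdots\tau_nx$. The
theorem has to be understood with $Q_n$, since it is false with $R_n$
(Example \ref{ex:reset}).
\end{rem}

\section{Convergence of the A-S-HLWB algorithm}\label{sec:conv}

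\begin{thm}[{\cite[Theorem 33]{CMR}}]\label{thm:main}
Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \ref{alg:main}. Suppose
that $A\cap B=\emptyset$, and that a ball $B[0,\rho]$ contains $x^0$ and all
the sets $A_i$ and $B_j$. If $(A,B)$ has a unique best approximation pair
$(a,b)$, then
\[
\lim_{n\to\infty}x^{2n+1}=a,\qquad\lim_{n\to\infty}x^{2n}=b,\qquad
\lim_{k\to\infty}\|x^{k+1}-x^k\|=\dist(A,B).
\]
The uniqueness hypothesis holds whenever all the sets $A_i$ and $B_j$ are
strictly convex.
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:key} with
\[
z^n:=x^{2n},\qquad F_n:=Q_n^{\cB}Q_n^{\cA},\qquad F:=P_BP_A,\qquad K:=\{b\}.
\]
By Proposition \ref{prop:sweep} and \eqref{eq:diag}, the operators $F_n$ are NE
and converge pointwise to $F$. By \eqref{eq:halpern}, $x^{k+1}$ is a convex
combination of $x^k$ and points of the sets $A_i$ or $B_j$, so all the iterates
lie in $B[0,\rho]$.

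It remains to check \eqref{eq:attract}. Since $(a,b)$ is a best approximation
pair, $P_Ab=a$ and $P_Ba=b$, and so $Fb=b$. Suppose that $\|Fz-b\|\ge\|z-b\|$,
and put $u:=P_Az$. Then
\begin{equation}\label{eq:chain}
\|z-b\|\le\|P_Bu-P_Ba\|\le\|u-a\|=\|P_Az-P_Ab\|\le\|z-b\|,
\end{equation}
so equality holds throughout. By Lemma \ref{lem:proj}, $u-P_Bu=a-b$. Thus
$(u,P_Bu)\in A\times B$ is a best approximation pair. Uniqueness gives $u=a$,
and then \eqref{eq:chain} gives $z=b$. This proves \eqref{eq:attract}.

Lemma \ref{lem:key} now yields $x^{2n}\to b$. By \eqref{eq:diag},
$x^{2n+1}=Q_n^{\cA}x^{2n}\to P_Ab=a$, and hence
$\|x^{k+1}-x^k\|\to\|a-b\|=\dist(A,B)$. The last assertion is
Proposition \ref{prop:unique}.
\end{proof}

\section{Concluding remarks and lines for further investigation}
\label{sec:remarks}

It is asked in \cite[Section 7]{CMR} whether compactness of the sets can be
replaced by the existence of a best approximation pair. It can, as long as the
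pair is still assumed to be unique.

\begin{prop}
If $(A,B)$ has exactly one best approximation pair $(a,b)$, then the three
limits in Theorem \ref{thm:main} hold for every $x^0\in\cH$, whether or not the
sets $A_i$ and $B_j$ are bounded.
\end{prop}

\begin{proof}
We keep the notation of the preceding proof. In obtaining the three limits, the
ball $B[0,\rho]$ served only to bound $\{z^n\}$. Let $u^n$ be the projection of
$z^n$ onto $B[b,1]$. Suppose that $\|F_nu^n-b\|>1$ for infinitely many $n$. By
\eqref{eq:diag}, an accumulation point $u$ of the corresponding points $u^n$
satisfies $\|Fu-b\|\ge1\ge\|u-b\|$, which contradicts \eqref{eq:attract}.
Hence, for all large $n$,
\[
\|z^{n+1}-b\|\le\|F_nz^n-F_nu^n\|+1\le\|z^n-u^n\|+1=\max\{\|z^n-b\|,1\},
\]
and so $\{z^n\}$ is bounded.
\end{proof}

The fixed anchor, on the other hand, cannot be given up.

\begin{example}\label{ex:reset}
In $\mathbb R^2$ let $A_1:=[-1,1]\times\{0\}$, let $A_2$ be the triangle with
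vertices $(-1,0)$, $(1,0)$ and $(-1,2)$, and give each of them the weight
$1/2$. Let $J=1$ and $B_1:=\{b\}$, where $b:=(0,2)$. Then $A=A_1$, and the
unique best approximation pair is $(a,b)$ with $a=(0,0)$. Take any steering
sequences $\tau^{\cA}$, $\tau^{\cB}$ and any $x^0\in B[0,3]$, and run
Algorithm \ref{alg:main} with the operators $R_n^{\cA}$, $R_n^{\cB}$ of
\eqref{eq:reset} in place of the sweeps. The iterates stay in $B[0,3]$, and
$x^{2n+2}-b=\tau_0^{\cB}\cdots\tau_n^{\cB}(x^{2n+1}-b)\to0$.

For $(\xi,\eta)$ in the rectangle $D:=[-1,0]\times[0,2]$ we have
\[
P_{A_1}(\xi,\eta)=(\xi,0),\qquad
P_{A_2}(\xi,\eta)=(\xi,\eta)-\tfrac12\max\{\xi+\eta-1,0\}\,(1,1).
\]
Both projections map $D$ into $D$ without increasing the first coordinate, and
hence so does each factor of $R_n^{\cA}$. The first coordinate of $R_0^{\cA}b$
is $-\delta$, where $\delta:=(1-\tau_0^{\cA})/4>0$. Since $b\in D$, it follows
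that $\|R_n^{\cA}b-a\|\ge\delta$ for all $n$. But
$\|x^{2n+1}-R_n^{\cA}b\|\le\|x^{2n}-b\|\to0$, so the odd iterates do not
converge to $a$.
\end{example}

Other questions raised in \cite{CMR} are not addressed here. Among them are
convergence when there are several best approximation pairs, and convergence in
infinite dimensions, where the compactness used in Lemma \ref{lem:key} is not
available.

\end{document}
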